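# The Effect of Function Values on the Worst-Case Convergence of a Class of LBFGS-Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** Qian, Shi, Liu and Shi introduced a class of limited memory BFGS-type algorithms in which a parameter $\gamma\in[0,1]$ controls the use of function values, and proved R-linear convergence on uniformly convex problems. We study how the convergence depends on $\gamma$. Let $m$ be the memory and $\kappa$ the condition number, and let the initial matrices be scaled by the Lipschitz constant of the gradient. With Wolfe-Powell line searches, relative accuracy $\varepsilon$ is reached in
$$O\Big(\frac{m\kappa}{\min\{\gamma,1-\gamma\}+\kappa^{-1/2}}\log\frac1\varepsilon\Big)$$
iterations. For fixed $m$ and line search constants with $c_1<1-1/m<c_2$, this is the exact worst-case order for large $\kappa$ when the first $m$ initial matrices are unrestricted. We also remove uniform convexity. If the level set is bounded, and the initial matrices and their inverses are bounded, every member of the class converges in function value on convex $C^2$ functions. For a merely Lipschitz gradient this remains true when $0<\gamma<1$. It can fail for $\gamma=0$ and $\gamma=1$, under the above condition on $m,c_1,c_2$ and with varying initial matrices.

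**Keywords** unconstrained optimization, limited memory, weak secant equation, worst-case complexity, convex function

**Mathematics Subject Classification** 90C30, 90C53, 65K05

## 0 Introduction

This paper concerns the problem
$$\min_{x\in R^n} f(x), \tag{1}$$
where $f$ is smooth and $n$ is too large for an $n\times n$ matrix to be stored. The standard method is the LBFGS algorithm [1,2], which rebuilds a Hessian approximation at each iteration from an initial matrix and the last $m$ steps and gradient differences.

The BFGS update ignores the values of $f$. Yuan [3] brought them in through a weight on the last term of the update, and related updates appear in [4–6]. Qian, Shi, Liu and Shi [7] derived a second weight and took convex combinations of the two. In their limited memory class, $\gamma=1$ gives Yuan's weight, $\gamma=0$ gives the second weight, and $\gamma=1/2$ gives LBFGS. Their main result [7, Theorem 2.5] is that, for uniformly convex $C^2$ functions and initial matrices that are bounded with bounded inverses,
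$$f(x_k)-f^*\leqslant r^k[f(x_0)-f^*]\quad\text{for some } r<1. \tag{2}$$

As in Liu and Nocedal [2], the proof bounds the condition number of every Hessian approximation. The resulting value of $1-r$ depends on $n$, is exponentially small in $m$, and does not distinguish between the members of the class. Li [8] recently removed the dependence on $n$ for a safeguarded LBFGS method, with spectral bounds that are still exponential in $m$.

More is known for BFGS with full memory. Powell [9] proved convergence on convex functions. Jin, Jiang and Mokhtari [10] obtained a factor $1-c/\kappa$, and Ding, Jin, Yang and Zhou [11] obtained the rate $O(1/k)$ without uniform convexity. These proofs follow one matrix through all the updates, so they do not apply directly when old information is discarded. We borrow from [9] the use of determinants to bound a product of step lengths, and from [10,11] the passage from such a product to a rate. Our examples use iterates that circle a polygon, an idea from the nonconvex counterexamples of Powell [12], Dai [13] and Mascarenhas [14].

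In this paper we improve (2) in three ways.

First, we give an explicit $r$, independent of $n$, for every real $\gamma$ for which the weights are guaranteed to be positive (Theorem 2.5). This range is larger than $[0,1]$.

Second, we show that the dependence on $\kappa$ and on $\gamma\in[0,1]$ is exact up to constants (Corollary 3.4). The complexity is of order $\kappa$ for fixed $0<\gamma<1$, and of order $\kappa^{3/2}$ at both endpoints. The lower bound uses specially chosen initial matrices in the first $m$ iterations. It also requires $c_1<1-1/m<c_2$, which holds for the values $m=3$, $c_1=10^{-4}$, $c_2=0.9$ tested in [7].

Third, we show that for bounded level sets the whole class converges in function value on convex $C^2$ functions, with no truncation of the weights (Theorem 2.6). Under the same condition on $m,c_1,c_2$, the endpoints are exactly the members for which $C^2$ cannot be replaced in this result by a Lipschitz gradient (Theorem 3.5).

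## 1 Algorithms

In this section we recall the class of [7] and the formulas needed later. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and
$$a_k=-g_k^{\mathrm T}s_k,\qquad b_k=s_k^{\mathrm T}y_k,$$
$$D_k^+=f(x_{k+1})-f(x_k)-g_k^{\mathrm T}s_k,\qquad D_k^-=f(x_k)-f(x_{k+1})+g_{k+1}^{\mathrm T}s_k .$$
Then $D_k^++D_k^-=b_k$. The weight and the update are
$$t_k=\frac{2[\gamma D_k^-+(1-\gamma)D_k^+]}{b_k}=1+(2\gamma-1)\frac{D_k^--D_k^+}{b_k}, \tag{3}$$
$$U_k(B)=B-\frac{Bs_ks_k^{\mathrm T}B}{s_k^{\mathrm T}Bs_k}+t_k\frac{y_ky_k^{\mathrm T}}{b_k}. \tag{4}$$
This is the BFGS update for the pair $(s_k,t_ky_k)$. Hence, if $B\succ0$ and $b_k,t_k>0$, then $U_k(B)\succ0$ and
$$U_k(B)^{-1}=V_k^{\mathrm T}B^{-1}V_k+\frac{s_ks_k^{\mathrm T}}{t_kb_k},\qquad V_k=I-\frac{y_ks_k^{\mathrm T}}{b_k}, \tag{5}$$
$$\det U_k(B)=\frac{t_kb_k}{s_k^{\mathrm T}Bs_k}\det B. \tag{6}$$

**Algorithm 1.1** (The LBFGS-type class of [7])

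**Step 1** Choose $\gamma$, $x_0$, an integer $m\geqslant1$ and $0<c_1<c_2<1$. Set $k:=0$.

**Step 2** If $g_k=0$, stop. Otherwise choose an initial matrix $B_k^{(0)}\succ0$ and put
$$B_k=U_{k-1}\circ\cdots\circ U_{\max\{0,k-m\}}(B_k^{(0)}),$$
where $B_0=B_0^{(0)}$.

**Step 3** Set $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$, with any $\alpha_k>0$ satisfying the Wolfe-Powell conditions
$$f(x_k)-f(x_{k+1})\geqslant c_1a_k,\qquad b_k\geqslant(1-c_2)a_k. \tag{7}$$

**Step 4** Compute $t_k$ by (3), set $k:=k+1$ and return to Step 2.

**Remarks** (1) This is Algorithm 2.1 of [7], with the initial matrices reindexed and the stopping tolerances omitted. As in the theorem of [7], the weights are not truncated, and we assume that the algorithm does not stop.

(2) When $m$ pairs are stored, (5) gives the two-loop recursion of [1] in the following form. Solve the triangular system
$$\sum_{j=1}^{l}(s_{k-l}^{\mathrm T}y_{k-j})A_j=s_{k-l}^{\mathrm T}g_k,\qquad l=1,\dots,m. \tag{8}$$
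Put $q_k=g_k-\sum_lA_ly_{k-l}=V_{k-m}\cdots V_{k-1}g_k$ and $\hat q_k=(B_k^{(0)})^{-1}q_k$. Then solve the transposed system
$$\sum_{j=l}^{m}(s_{k-j}^{\mathrm T}y_{k-l})E_j=\frac{b_{k-l}A_l}{t_{k-l}}-y_{k-l}^{\mathrm T}\hat q_k,\qquad l=1,\dots,m. \tag{9}$$
If $E^0$ is the solution of (9) with $\hat q_k$ replaced by $0$, we have
$$B_k^{-1}g_k=\hat q_k+\sum_{l=1}^mE_ls_{k-l}=V_{k-1}^{\mathrm T}\cdots V_{k-m}^{\mathrm T}\hat q_k+\sum_{l=1}^mE_l^0s_{k-l}. \tag{10}$$

## 2 Convergence analysis

We work under the following assumption.

**Assumption 2.1**

(1) $f$ is continuously differentiable, and $\Omega=\{x:f(x)\leqslant f(x_0)\}$ is convex and bounded, with diameter $R$.

(2) There are constants $M_2>0$ and $0\leqslant M_1\leqslant M_2$ such that, for all $x,x'\in\Omega$, the vectors $s=x'-x$ and $y=\nabla f(x')-\nabla f(x)$ satisfy
$$s^{\mathrm T}y\geqslant M_1\|s\|^2,\qquad \|y\|^2\leqslant M_2\,s^{\mathrm T}y .$$

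The hypotheses of [7], namely that $f\in C^2$, $\Omega$ is convex and $0\prec M_1I\preceq\nabla^2f\preceq M_2I$ on $\Omega$, imply this assumption. Part (2) also holds for every $M_1$-strongly convex function on $R^n$ with $M_2$-Lipschitz gradient, including the case $M_1=0$ [15, Section 2.1].

Put $F_k=f(x_k)-f^*$ and $\theta=\min\{\gamma,1-\gamma\}$. When $M_1>0$, put $\kappa=M_2/M_1$ and
$$t_*=1-|2\gamma-1|\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{11}$$
For $\gamma\in[0,1]$ we have $t_*=2\theta+2(1-2\theta)/(\sqrt\kappa+1)$, so that
$$\max\{2\theta,\kappa^{-1/2}\}\leqslant t_*\leqslant2(\theta+\kappa^{-1/2}). \tag{12}$$
The condition of [7] on the initial matrices will be written as
$$\beta_1I\preceq B_k^{(0)}\preceq\beta_2I,\qquad \beta_1>0. \tag{13}$$
We use the constants
$$\Gamma=1+\frac{2M_2}{\beta_1},\qquad \Lambda=\Gamma(\beta_2+2mM_2),\qquad c_0=\frac{c_1(1-c_2)}{\Lambda}.$$

We first estimate the weights. The numbers $D_k^\pm$ are the two Bregman distances between consecutive iterates; see [16] for general comparisons of such distances.

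**Lemma 2.2** Let Assumption 2.1 hold. Let $x_k,x_{k+1}$ be any points of $\Omega$ with $b_k>0$, and put $\psi_k(u)=f(x_k+us_k)$.

(i) If $M_1>0$, then $t_*\leqslant t_k\leqslant2-t_*$ for every real $\gamma$.

(ii) If $\gamma\in[0,1]$, then $2\theta\leqslant t_k\leqslant2$. Moreover $t_k\geqslant b_k/S$ whenever $\psi_k''\leqslant S$ almost everywhere on $[0,1]$. In particular $t_k>0$.

**Proof** The function $\psi_k'$ is Lipschitz, and $M_1\|s_k\|^2\leqslant\psi_k''\leqslant M_2\|s_k\|^2$ almost everywhere. Integration by parts gives
$$b_k=\int_0^1\psi_k''\,\mathrm du,\qquad D_k^-=\int_0^1u\psi_k''\,\mathrm du,\qquad D_k^+=\int_0^1(1-u)\psi_k''\,\mathrm du .$$
Suppose $S'\leqslant\psi_k''\leqslant S$, and let $v\in[0,1]$. Split $\int_0^1(u-v)\psi_k''\,\mathrm du$ at $v$, and argue symmetrically for $D_k^+$. This yields
$$D_k^\pm\geqslant vb_k+\tfrac12[S'(1-v)^2-Sv^2]. \tag{14}$$

For (i), take $S'=M_1\|s_k\|^2$, $S=M_2\|s_k\|^2$ and $v=1/(1+\sqrt\kappa)$. The bracket vanishes, so $|D_k^--D_k^+|\leqslant(1-2v)b_k$, and (3) gives the result.

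For (ii), the first claim follows from $D_k^\pm\geqslant0$. Taking $S'=0$ and $v=b_k/S$ in (14) gives $D_k^\pm\geqslant b_k^2/(2S)$, and hence $t_k\geqslant b_k/S$. This completes the proof.

Consequently, if $\gamma\in[0,1]$, or if $M_1>0$ and $t_*>0$, induction shows that Algorithm 1.1 is well defined and that $0<t_k\leqslant2$. In the next two lemmas we suppose that Assumption 2.1 and one of these conditions hold. Then
$$t_k\|y_k\|^2/b_k\leqslant2M_2,\qquad U_k(B)\preceq B+2M_2I. \tag{15}$$

Define the comparison matrices $\hat B_{j,k}=U_{k-1}\circ\cdots\circ U_j(\beta_1I)$ for $j<k$, and $\hat B_{k,k}=\beta_1I$. The next lemma bounds the effect of discarding the oldest pair.

**Lemma 2.3** For $j<k$ we have $\det\hat B_{j,k}\leqslant\Gamma\det\hat B_{j+1,k}$.

**Proof** Let $0\prec B\preceq B'$. By (5) and (6), every update $U_l$ satisfies
$$U_l(B)\preceq U_l(B'),\qquad \frac{\det U_l(B')}{\det U_l(B)}\leqslant\frac{\det B'}{\det B}.$$
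Both properties pass to the composition $\mathcal U=U_{k-1}\circ\cdots\circ U_{j+1}$. The matrix $B'=\beta_1I+t_jy_jy_j^{\mathrm T}/b_j$ dominates both $U_j(\beta_1I)$ and $\beta_1I$. Therefore
$$\frac{\det\hat B_{j,k}}{\det\hat B_{j+1,k}}\leqslant\frac{\det\mathcal U(B')}{\det\mathcal U(\beta_1I)}\leqslant\frac{\det B'}{\beta_1^n}=1+\frac{t_j\|y_j\|^2}{\beta_1b_j}\leqslant\Gamma .$$
This completes the proof.

We measure the quality of the $k$th step by
$$\Pi_k=\frac{\Lambda a_k^2}{t_kb_k\|g_k\|^2}.$$
By (7), $F_k-F_{k+1}\geqslant c_1(1-c_2)a_k^2/b_k$, that is,
$$F_k-F_{k+1}\geqslant c_0t_k\Pi_k\|g_k\|^2. \tag{16}$$

**Lemma 2.4** (i) If (13) holds for all $k$, then $\prod_{k=0}^{K-1}\Pi_k\geqslant1$ for all $K\geqslant1$.

(ii) If $M_1>0$ and (13) holds for $k\geqslant k_0$, then $\prod_{k=k_0}^{k_0+K-1}\Pi_k\geqslant(t_*M_1/\Lambda)^m$ for all $K\geqslant1$.

**Proof** Let $j(k)=\max\{0,k-m\}$ and
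$$W_k=\beta_1^{-n}\,\Gamma^{-\min\{k,m\}}\det\hat B_{j(k),k}.$$
Then $W_0=1$, and repeated use of Lemma 2.3 gives $W_k\leqslant1$.

Suppose (13) holds at iteration $k$. Since the updates preserve order, (15) gives
$$\hat B_{j(k),k}\preceq B_k\preceq(\beta_2+2mM_2)I .$$
From $a_k=\alpha_kg_k^{\mathrm T}B_k^{-1}g_k$ we obtain
$$s_k^{\mathrm T}\hat B_{j(k),k}s_k\leqslant s_k^{\mathrm T}B_ks_k=\alpha_ka_k\leqslant\frac{(\beta_2+2mM_2)a_k^2}{\|g_k\|^2}.$$
Hence, by (6),
$$\det\hat B_{j(k),k+1}\geqslant\frac{\Gamma}{\Pi_k}\det\hat B_{j(k),k}.$$
If $k<m$, no pair is discarded and $\min\{k,m\}$ increases by one. If $k\geqslant m$, one pair is discarded, at the cost of a factor of at most $\Gamma$ by Lemma 2.3. In both cases $\Pi_k\geqslant W_k/W_{k+1}$. Multiplying these inequalities proves (i), and bounds the product in (ii) from below by $W_{k_0}$.

Finally, by (6) and (15), each update used to form $\hat B_{j(k_0),k_0}$ multiplies the determinant by at least $t_*M_1/(\beta_2+2mM_2)$. Since $t_*M_1\leqslant\Lambda$, it follows that $W_{k_0}\geqslant(t_*M_1/\Lambda)^m$. This completes the proof.

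We can now state the main rate theorem.

**Theorem 2.5** Let Assumption 2.1 hold with $M_1>0$. Let $\gamma$ be any real number with $t_*>0$; this includes all $\gamma\in[0,1]$. Put
$$r=1-\frac{2c_1(1-c_2)\,t_*M_1}{(1+2M_2/\beta_1)(\beta_2+2mM_2)}. \tag{17}$$

(i) If (13) holds for all $k$, then $F_K\leqslant r^KF_0$ and $\|x_K-x^*\|^2\leqslant2r^KF_0/M_1$ for all $K$.

(ii) If (13) holds only for $k\geqslant k_0$, then
$$F_{k_0+K}\leqslant\Big(1-\frac{1-r}{\mathrm e}\Big)^KF_{k_0}\quad\text{for all } K\geqslant m\ln\frac{\Lambda}{t_*M_1}.$$

For $\beta_1=\beta_2=M_2$, formula (17) reads
$$r=1-\frac{2c_1(1-c_2)}{3(2m+1)}\cdot\frac{t_*}{\kappa}.$$

**Proof** Uniform convexity on $\Omega$ gives $\|g_k\|^2\geqslant2M_1F_k$ and $M_1\|x_k-x^*\|^2\leqslant2F_k$. By (16) and Lemma 2.2,
$$0\leqslant F_{k+1}/F_k\leqslant1-(1-r)\Pi_k .$$
Apply the arithmetic-geometric mean inequality twice, over $k_0\leqslant k<k_0+K$:
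$$\frac{F_{k_0+K}}{F_{k_0}}\leqslant\Big[1-\frac{1-r}{K}\sum_k\Pi_k\Big]^K\leqslant\Big[1-(1-r)\Big(\prod_k\Pi_k\Big)^{1/K}\Big]^K .$$
By Lemma 2.4, the geometric mean is at least $1$ in case (i), where $k_0=0$, and at least $1/\mathrm e$ in case (ii). The proof is complete.

When $M_1=0$ and $\gamma\in\{0,1\}$, the weights need not stay away from zero. Continuity of the Hessian makes up for this, because it prevents $t_k$ from decreasing as fast as $a_k$.

**Theorem 2.6** Let Assumption 2.1 hold with $M_1=0$, let $\gamma\in[0,1]$, and let (13) hold for all $k$.

(i) If $0<\gamma<1$, then $F_K\leqslant R^2/(2\theta c_0K)$ for all $K\geqslant1$.

(ii) If $f$ is twice continuously differentiable, then $F_k\to0$ for every $\gamma\in[0,1]$.

(iii) If in addition $\nabla^2f$ is Hölder continuous on $\Omega$ with exponent $\nu\in(0,1]$, then $F_k=O(k^{-\nu/(2+\nu)})$ for every $\gamma\in[0,1]$.

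**Proof** Convexity gives $F_k\leqslant R\|g_k\|$.

(i) By (16) and Lemma 2.2,
$$\frac1{F_{k+1}}-\frac1{F_k}\geqslant\frac{F_k-F_{k+1}}{F_k^2}\geqslant\frac{2\theta c_0}{R^2}\Pi_k .$$
Lemma 2.4 implies $\sum_{k<K}\Pi_k\geqslant K$, and the claim follows by summation.

(ii) For $0<\zeta\leqslant1$, let
$$\varpi(\zeta)=R^2\max\{\|\nabla^2f(x)-\nabla^2f(x')\|:\ x,x'\in\Omega,\ \|x-x'\|\leqslant R\zeta\}.$$
Since $\Omega$ is compact, $\varpi(\zeta)\to0$ as $\zeta\to0$. Let $S_k=\max_{[0,1]}\psi_k''$. Integrating $\psi_k''\geqslant0$ over an interval of length $\zeta$ that contains a maximizer gives $S_k\leqslant b_k/\zeta+\varpi(\zeta)$. By Lemma 2.2(ii) and (7),
$$\frac{\Pi_k\|g_k\|^2}{\Lambda}=\frac{a_k^2}{t_kb_k}\leqslant\frac{a_k^2S_k}{b_k^2}\leqslant\frac{a_k}{(1-c_2)\zeta}+\frac{\varpi(\zeta)}{(1-c_2)^2}. \tag{18}$$
We have $\sum_ka_k\leqslant F_0/c_1$. Letting first $k\to\infty$ and then $\zeta\to0$ shows that $\Pi_k\|g_k\|^2\to0$. Lemma 2.4 implies $\limsup\Pi_k\geqslant1$, so $\liminf\|g_k\|=0$. As $F_k$ decreases, $F_k\to0$.

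(iii) Now $\varpi(\zeta)=O(\zeta^\nu)$. Taking $\zeta=(c_1a_k/F_0)^{1/(1+\nu)}\leqslant1$ in (18) gives $\Pi_k\|g_k\|^2=O(a_k^{\nu/(1+\nu)})$. Put $p=1+2/\nu$. For some $c>0$ independent of $k$ we then have
$$F_k-F_{k+1}\geqslant c_1a_k\geqslant c\,\Pi_k^{1+1/\nu}F_k^{p+1}.$$
Convexity of $v\mapsto v^{-p}$ gives $F_{k+1}^{-p}-F_k^{-p}\geqslant pc\,\Pi_k^{1+1/\nu}$. Summing and using Lemma 2.4, we obtain $F_K^{-p}\geqslant pcK$. The proof is complete.

**Remarks** (1) The experiments in [7] truncate $t_k$ to a fixed interval $[t_{\min},t_{\max}]\subset(0,\infty)$. For that variant and any real $\gamma$, the proof of Theorem 2.5 applies with $t_{\min}$ in place of $t_*$ and $t_{\max}M_2$ in place of $2M_2$.

(2) In Theorem 2.5(i), $t_*$ may be replaced by the geometric mean of $t_0,\dots,t_{K-1}$. For a fixed uniformly convex $C^2$ function, $t_k\to1$. The slow phase of the endpoint members is then finite, but the next section shows that it can be arbitrarily long.

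## 3 Worst-case examples

In this section we test the preceding theorems on analytic examples. We begin with the range of $\gamma$.

**Example 3.1** Suppose $t_*\leqslant0$. Let $n=1$, $x_0=0$ and $v=1/(1+\sqrt\kappa)$. Take $f''=M_2$ on $[0,v]$ if $\gamma>1/2$, or on $[1-v,1]$ if $\gamma<1/2$, and $f''=M_1$ elsewhere. Choose $f'(0)=-(1-c_2)^{-1}\int_0^1f''$.

For $x_1=1$ we have $b_0=(1-c_2)a_0$ and $f(0)-f(1)\geqslant-f'(1)=c_2a_0$, so (7) holds. Equality holds in (14) for the smaller of $D_0^\pm$, so $t_0=t_*$ and $B_1=t_*b_0\leqslant0$. Thus, under Assumption 2.1, the condition $t_*>0$ cannot be relaxed.

For the rest of the section we assume that $\gamma\in[0,1]$ and
$$c_1<1-\frac1m<c_2. \tag{19}$$
In particular $m\geqslant2$. We shall use two observations.

(A) If $f$ is convex, $a_k>0$ and $c_1<1-b_k/a_k<c_2$, then (7) holds, because $f(x_k)-f(x_{k+1})\geqslant a_k-b_k$.

(B) Suppose a sequence, defined for $k\geqslant k_0-m$ with $b_k,t_k>0$, satisfies Step 3 with $m$ stored pairs for all $k\geqslant k_0$. Then it is a run of Algorithm 1.1 started at $x_{k_0}$, provided that for $k_0\leqslant k<k_0+m$ we replace $B_k^{(0)}$ by $U_{k_0-1}\circ\cdots\circ U_{k-m}(B_k^{(0)})$.

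Identify $R^3$ with $R\times\mathbb C$, where $\langle z,z'\rangle=\mathrm{Re}(\bar zz')$. We call the two parts of a vector its first component and its planar component. Let $\omega=2\pi/N$, and let $P$ be the convex polygon with vertices $\mathrm e^{\mathrm ik\omega}$. Put $\delta=1/2$ if $\gamma\leqslant1/2$ and $\delta=-1/2$ otherwise, and define
$$w_k=\mathrm e^{\mathrm i(k+1)\omega}-\mathrm e^{\mathrm ik\omega},\qquad \xi_k=\mathrm e^{\mathrm i(k+\delta)\omega},\qquad \bar b=4\sin^2\frac\omega2\cos\frac\omega2 .$$
The planar steps will be close to the edges $w_k$, and the planar gradients will be nearly parallel to the normals $\xi_k$. Note that
$$\langle w_k,\xi_k\rangle=0\ \text{ if }\delta=\tfrac12,\qquad \langle w_k,\xi_{k+1}\rangle=0\ \text{ if }\delta=-\tfrac12, \tag{20}$$
$$\langle w_j,\xi_{k+1}-\xi_k\rangle=\bar b\,\frac{\cos((k-j+\delta)\omega)}{\cos(\omega/2)}. \tag{21}$$

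Let $T$ be the lower triangular $m\times m$ matrix with entries
$$T_{lj}=\frac{\cos((l-j+\delta)\omega)}{\cos(\omega/2)},\qquad j\leqslant l .$$
Its diagonal entries equal $1$. Let $\mathbf 1=(1,\dots,1)^{\mathrm T}$. For a parameter $a>1$, put $\tau=a+\delta-\frac12>0$. By (20) and (21),
$$\frac{\langle w_k,\xi_k\rangle}{\bar b}-\tau=-a,\qquad \frac{\langle w_{k-l},\xi_k\rangle}{\bar b}-\tau=(T\mathbf 1-a\mathbf 1)_l\quad(1\leqslant l\leqslant m). \tag{22}$$
The limiting form of (8)–(10) in our examples is described by
$$h(a)=(TT^{\mathrm T})^{-1}(T\mathbf 1-a\mathbf 1),\qquad Q(z)=1+\lambda\sum_{l=1}^mh_l(a)z^l .$$

**Lemma 3.2** Under (19) there is $N\geqslant7$, depending only on $m,c_1,c_2$, with the following property. For each $\delta=\pm1/2$, the map $(a,\lambda)\mapsto Q(\mathrm e^{-\mathrm i\omega})\in\mathbb C$ has a zero $(\bar a,\bar\lambda)$ with nonsingular Jacobian, at which
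$$\bar\lambda>0,\qquad c_1<1-1/\bar a<c_2,\qquad Q(1)>0 .$$

**Proof** Regard $\omega$ as a real variable. We have $Q(\mathrm e^{-\mathrm i\omega})=G_1-\mathrm i\lambda\omega G_2$, where
$$G_1=1+\lambda\sum_lh_l\cos l\omega,\qquad G_2=\sum_lh_l\frac{\sin l\omega}{\omega}$$
are smooth near $\omega=0$. At $\omega=0$ all entries of $T$ on and below the diagonal equal $1$. Hence
$$T^{-1}(T\mathbf 1-a\mathbf 1)=(1-a,1,\dots,1)^{\mathrm T},\qquad h=(-a,0,\dots,0,1)^{\mathrm T}.$$
Thus $G_1=1+\lambda(1-a)$ and $G_2=m-a$. These vanish at $a=m$, $\lambda=1/(m-1)$, where their Jacobian determinant is $1-m\neq0$.

For small $\omega>0$, the implicit function theorem gives a nonsingular zero that tends to this point as $\omega\to0$. At that zero,
$$Q(1)=\lambda\sum_lh_l(1-\cos l\omega)=\frac{\omega^2}{2}\Big(\frac{m^2-m}{m-1}+o(1)\Big)>0 .$$
By (19), every sufficiently large $N$ has the required properties. This completes the proof.

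We fix this $N$ from now on.

**Theorem 3.3** Let (19) hold. There are constants $C$ and $\kappa_0$, depending only on $m,c_1,c_2$, such that the following hold for all $\kappa\geqslant\kappa_0$ and $\gamma\in[0,1]$.

(i) There are a $\kappa^{-1}$-strongly convex function on $R^3$ with $1$-Lipschitz gradient, and a run of Algorithm 1.1 with $B_k^{(0)}=I$ for all $k\geqslant m$, such that
$$F_k\geqslant(1-Ct_*/\kappa)^kF_0>0\quad\text{for all }k .$$

(ii) For every $K$ there are a $C^\infty$ function on $R^3$ with $\kappa^{-1}I\preceq\nabla^2f\preceq I$, and a run of the same kind, such that $F_k\geqslant\frac12(1-Ct_*/\kappa)^kF_0>0$ for $k\leqslant K$.

**Proof** Put $\eta=\kappa^{-1/2}$. The constants implied by $O(\cdot)$ and $\asymp$ depend only on $m,c_1,c_2$, and $\eta$ is taken small in terms of them.

*Step 1: the function.* Fix an even smooth probability density $\chi$ supported in $[-1,1]$, and put
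$$p_0(z)=\max_k\langle z,\xi_k\rangle,\qquad p(z)=\int p_0(\mathrm e^{\mathrm i\eta v}z)\chi(v)\,\mathrm dv .$$
The function $p$ is convex, positively homogeneous, $1$-Lipschitz, positive for $z\neq0$, and invariant under rotation by $\omega$. Write $p(z)=|z|\varphi(\arg z)$. Here $\varphi$ is the mollification at scale $\eta$ of a $1$-Lipschitz function. Hence $p$ is smooth for $z\ne0$, and
$$\|\nabla^2p(z)\|=\frac{\varphi+\varphi''}{|z|}\leqslant\frac{1+\|\chi'\|_{L^1}/\eta}{|z|}.$$

Fix a smooth convex function $\Psi$ on $[0,\infty)$ that is constant near $0$, equals $v^2/2$ for $v\geqslant1$, and satisfies $0\leqslant\Psi'(v)\leqslant v$. Put $\Psi_\zeta(v)=\zeta^2\Psi(v/\zeta)$ for $\zeta>0$, and $\Psi_0(v)=v^2/2$. For $z\neq0$, the Hessian of $\Psi_\zeta\circ p$ is
$$\Psi_\zeta''(p)\nabla p\nabla p^{\mathrm T}+\Psi_\zeta'(p)\nabla^2p .$$
It lies between $0$ and $(C_1/\eta)I$, for an absolute constant $C_1$. Define
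$$\phi(z)=\frac{\eta}{2C_1}\Psi_\zeta(p(z))+\frac{\eta^2}2|z|^2,\qquad f(u,z)=\frac{\eta^2}2u^2+\phi(z).$$
For $\eta^2\leqslant1/2$, the function $f$ is $\eta^2$-strongly convex with $1$-Lipschitz gradient. It is $C^\infty$ if $\zeta>0$. Until Step 5 we take $\zeta=0$, so that $f$ is positively homogeneous of degree two.

*Step 2: the weight of one turn.* Let $z_0=\mathrm e^{2\mathrm i\delta\eta}$. On the sector $|\arg z-\delta\omega|\leqslant\omega/2-\eta$, which contains $z_0$, we have $p(z)=\langle z,\xi_0\rangle\int\cos(\eta v)\chi(v)\,\mathrm dv$. Therefore
$$\nabla\phi(z_0)=\hat c\,\xi_0+\eta^2z_0=\hat c\,(\xi_0+O(\eta)),\qquad \hat c\asymp\eta .$$
Let $\hat t$ be the weight (3) for the function $\phi$ and the step from $z_0$ to $\mathrm e^{\mathrm i\omega}z_0$. This step is $w_0+O(\eta)$, and $\phi$ has the same value at both ends. Its curvature $b$ is $\hat c\bar b(1+O(\eta))$.

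By (20), $D^+=O(\eta^2)$ if $\gamma\leqslant1/2$, and $D^-=O(\eta^2)$ if $\gamma>1/2$. Thus $\hat t=2\theta+O(\eta)$. With Lemma 2.2 and (12), this gives
$$\eta\leqslant t_*\leqslant\hat t\leqslant2,\qquad \hat t=O(t_*). \tag{23}$$

*Step 3: a family of spirals.* Let $\bar\mu=\bar\lambda/Q(1)$, evaluated at the zero of Lemma 3.2. Let $(a,\lambda,\mu)$ range over a small closed ball $\mathcal B$, independent of $\eta$, about $(\bar a,\bar\lambda,\bar\mu)$. We require $\lambda,\mu>0$ and $c_1<1-1/a<c_2$ on $\mathcal B$. Set
$$\rho=1-\mu\hat t\eta^2,\qquad \sigma=(\mu\hat t\tau\hat c\bar b)^{1/2},\qquad \alpha=\lambda\hat t,$$
$$x_k=\rho^k\Big(-\frac{\sigma}{1-\rho},\ \mathrm e^{\mathrm ik\omega}z_0\Big),\qquad k\in\mathbb Z .$$
Then $\sigma^2/\hat t=O(\eta)$. The first components of $s_k$, $y_k$ and $g_k$ are
$$\rho^k\sigma,\qquad \eta^2\rho^k\sigma,\qquad -\rho^k\sigma/(\mu\hat t).$$
For $|k|\leqslant m$, the planar components of $s_k$ and $g_k$ are $w_k+O(\eta)$ and $\hat c(\xi_k+O(\eta))$.

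By homogeneity and rotational invariance, all the weights $t_k$ are equal. We compare $D_0^\pm$ with the quantities of Step 2. The first coordinate adds $\eta^2\sigma^2/2=O(\eta^3)$. The factor $\rho=1+O(\eta^2)$ changes the planar contribution by $O(\eta^3)$, since $\phi$ is homogeneous and $\phi,\nabla\phi=O(\eta)$ on the unit circle. Hence, by (23),
$$t_k=\hat t+O(\eta^2)=\hat t(1+O(\eta)). \tag{24}$$

*Step 4: one spiral follows the search directions.* Let $B_k=U_{k-1}\circ\cdots\circ U_{k-m}(I)$, and apply (8)–(10) at $k=0$. By (21) and (22), after division by $\hat c\bar b$ the system (8) has matrix $T+O(\eta)$ and right-hand side $T\mathbf 1-a\mathbf 1+O(\eta)$. In particular $A=O(1)$.

It follows that $q_0=\hat q_0$ has first component $-\sigma/(\mu\hat t)+O(\eta^2\sigma)$ and planar component $O(\eta)$. Therefore $y_{-l}^{\mathrm T}q_0=O(\eta^2)$. Multiplying (9) by $\hat t/(\hat c\bar b)$ and using (24), we obtain $\hat tE=h(a)+O(\eta)$. Now (10) gives
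$$s_0+\alpha B_0^{-1}g_0=\Big(\sigma\big[Q(1)-\lambda/\mu+O(\eta)\big],\ \ w_0\big[Q(\mathrm e^{-\mathrm i\omega})+O(\eta)\big]\Big). \tag{25}$$

The two brackets define a continuous map $\Phi:\mathcal B\to R^3$. It is uniformly within $O(\eta)$ of
$$\Phi_0=\big(Q(1)-\lambda/\mu,\ Q(\mathrm e^{-\mathrm i\omega})\big).$$
By Lemma 3.2, $\Phi_0$ vanishes at the centre of $\mathcal B$, and its Jacobian $J$ there is nonsingular. Choose $\mathcal B$ so small that $v\mapsto v-J^{-1}\Phi_0(v)$ maps it into the concentric ball of half the radius. For small $\eta$, the map $v\mapsto v-J^{-1}\Phi(v)$ then sends $\mathcal B$ into itself. Brouwer's fixed point theorem gives parameters for which (25) vanishes.

*Step 5: conclusion.* The map $(u,z)\mapsto\rho(u,\mathrm e^{\mathrm i\omega}z)$ takes $x_k,g_k,s_k,y_k$ to their successors, and $B_{k+1}$ is the conjugate of $B_k$ by the rotation. Hence $s_k=-\alpha B_k^{-1}g_k$ for all $k$. By (22), $a_k/b_k=a+O(\eta)$. Observations (A) and (B) show that $x_0,x_1,\dots$ is a run of the required kind. Finally $F_k=\rho^{2k}F_0$, and $1-\rho^2=O(t_*/\kappa)$ by (23). This proves (i).

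For (ii), take $\zeta>0$ small and keep the same initial matrices. The values and gradients at $x_0,\dots,x_K$ are unchanged, so these points still begin a run. The minimum of $f$ increases by $O(\zeta^2)$, which is at most $f(x_K)/2$ for small $\zeta$. This gives (ii), and the proof is complete.

**Corollary 3.4** Fix $m,c_1,c_2$ satisfying (19). Let $\kappa$ be sufficiently large, $\gamma\in[0,1]$ and $0<\varepsilon\leqslant1/4$. Consider all problems satisfying Assumption 2.1 with $M_2/M_1=\kappa$, and all runs with $B_k^{(0)}=M_2I$ for $k\geqslant m$. The worst-case number of iterations needed to reach $F_k\leqslant\varepsilon F_0$ is
$$\Theta\Big(\frac{\kappa}{\min\{\gamma,1-\gamma\}+\kappa^{-1/2}}\log\frac1\varepsilon\Big),$$
with constants depending only on $m,c_1,c_2$. The same holds if only $C^\infty$ functions on $R^3$ are admitted.

**Proof** Theorem 2.5(ii) with $k_0=m$ gives the upper bound $O((\kappa/t_*)\log(1/\varepsilon))$, since $m+m\ln(\Lambda/(t_*M_1))=O(\kappa/t_*)$. Theorem 3.3(ii) gives a lower bound of the same order, since $\log(1/(2\varepsilon))\geqslant\frac12\log(1/\varepsilon)$. It remains to use (12).

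Our last example shows that the smoothness hypothesis of Theorem 2.6(ii) cannot be dropped.

**Theorem 3.5** Let (19) hold and let $\gamma\in\{0,1\}$. The function
$$f(u,z)=-u+\tfrac12\max\{u,0\}^2+\tfrac12\operatorname{dist}(z,P)^2$$
is convex, has a $1$-Lipschitz gradient and bounded level sets, and has minimum $-1/2$. There is a run of Algorithm 1.1, with initial matrices satisfying (13) for some $\beta_1,\beta_2$ and all $k$, such that $f(x_k)\to0$ and $\|g_k\|\to1$.

**Proof** The properties of $f$ are immediate. For $\rho<1$ close to $1$ and $a$ close to $\bar a$, put
$$x_k=\Big(-\frac{\tau\bar b\rho^k}{1-\rho},\ \mathrm e^{\mathrm ik\omega}+\rho^k\xi_k\Big).$$
Since $\xi_k$ is an outer normal of $P$ at $\mathrm e^{\mathrm ik\omega}$, we have
$$g_k=(-1,\rho^k\xi_k),\qquad y_k=(0,\rho^k(\rho\xi_{k+1}-\xi_k)),\qquad s_k=(\tau\bar b\rho^k,w_k)+y_k .$$
Thus $f(x_k)\to0$ and $\|g_k\|\to1$. We show that a tail of this sequence is a run. Below, $O(\cdot)$ refers to $k\to\infty$ with the parameters fixed.

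*Step 1: the parameters.* Direct calculation gives
$$D_k^+=\tfrac12\|y_k\|^2-\rho^k\langle w_k,\xi_k\rangle,\qquad D_k^-=\tfrac12\|y_k\|^2+\rho^{k+1}\langle w_k,\xi_{k+1}\rangle .$$
By (20), $t_kb_k=\|y_k\|^2$ for both values of $\gamma$. Hence
$$t_k=\bar t\rho^k(1+O(\rho^k)),\qquad \bar t=\frac{|\rho\xi_1-\xi_0|^2}{\langle w_0,\rho\xi_1-\xi_0\rangle}>0 .$$
Moreover,
$$\rho^{-k}s_{k-l}^{\mathrm T}y_{k-j}=\rho^{-j}\langle w_{-l},\rho\xi_{1-j}-\xi_{-j}\rangle+O(\rho^k),$$
$$\rho^{-k}s_{k-l}^{\mathrm T}g_k=\langle w_{-l},\xi_0\rangle-\tau\bar b\rho^{-l}+O(\rho^k).$$
The leading terms are smooth in $(a,\rho)$, and at $\rho=1$ they are given by (21) and (22). So (8) and (9) yield $A=O(1)$ and
$$\bar t\rho^kE^0=h(a,\rho)+O(\rho^k),$$
where $h(a,\rho)$ is smooth near $(\bar a,1)$ and $h(a,1)=h(a)$.

By Lemma 3.2 and the implicit function theorem, we can fix $\rho<1$ and $(a,\lambda)$ near $(\bar a,\bar\lambda)$ such that
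$$1+\lambda\sum_lh_l(a,\rho)\mathrm e^{-\mathrm il\omega}=0,\qquad Q_\rho:=1+\lambda\sum_lh_l(a,\rho)\rho^{-l}>0. \tag{26}$$
Taking $\rho$ close enough to $1$, we also have
$$\lim_k\Big(1-\frac{b_k}{a_k}\Big)\in(c_1,c_2),\qquad \lim_k\rho^{-k}y_{k-1}^{\mathrm T}s_k>0. \tag{27}$$
The second inequality follows from (21), because $\cos((\delta-1)\omega)>0$ for $N\geqslant7$.

*Step 2: the step lengths.* Let $Z_k=\sum_lE_l^0s_{k-l}$. Its first component is $O(1)$ and its planar component is $O(\rho^{-k})$. By (26),
$$s_k+\lambda\bar t\rho^kZ_k=\big(\tau\bar bQ_\rho\rho^k+O(\rho^{2k}),\ O(\rho^k)\big). \tag{28}$$
Equations (8) and (9) with $l=1$ give $y_{k-1}^{\mathrm T}Z_k=s_{k-1}^{\mathrm T}g_k/t_{k-1}$, which has a negative limit by (27). Put
$$\alpha_k=-\frac{y_{k-1}^{\mathrm T}s_k}{y_{k-1}^{\mathrm T}Z_k}.$$
Taking the inner product of (28) with $y_{k-1}$ shows that $\alpha_k=\lambda\bar t\rho^k+O(\rho^{2k})$. Consequently the vectors
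$$v_k=-s_k/\alpha_k-Z_k$$
are bounded and satisfy $y_{k-1}^{\mathrm T}v_k=0$. Their first components tend to $-\tau\bar bQ_\rho/(\lambda\bar t)<0$.

*Step 3: the initial matrices.* Starting from $v=v_k$, make the replacements
$$v\ \longleftarrow\ v-\frac{y_{j-1}^{\mathrm T}v}{y_{j-1}^{\mathrm T}s_j}s_j,\qquad j=k-1,\dots,k-m+1,$$
and call the result $\hat q_k$. At stage $j$ the old vector is orthogonal to $y_j$. The new vector is orthogonal to $y_{j-1}$, and $V_j^{\mathrm T}$ maps it to the old one. The final vector is fixed by $V_{k-m}^{\mathrm T}$. Hence
$$V_{k-1}^{\mathrm T}\cdots V_{k-m}^{\mathrm T}\hat q_k=v_k .$$

By (27), the coefficients in these replacements are bounded. So $\hat q_k$ is bounded, and its first component has the same negative limit as that of $v_k$. Since $q_k\to(-1,0)$, the product $q_k^{\mathrm T}\hat q_k$ has a positive limit. For large $k$, define
$$B_k^{(0)}=I-\frac{\hat q_k\hat q_k^{\mathrm T}}{\|\hat q_k\|^2}+\frac{q_kq_k^{\mathrm T}}{q_k^{\mathrm T}\hat q_k}.$$
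These matrices are positive definite and bounded. Their determinants $q_k^{\mathrm T}\hat q_k/\|\hat q_k\|^2$ stay away from zero, so they satisfy (13).

As $B_k^{(0)}\hat q_k=q_k$, formula (10) gives $B_k^{-1}g_k=v_k+Z_k=-s_k/\alpha_k$. By (27), (A) and (B), a tail of the sequence is a run of Algorithm 1.1. Observation (B) changes only finitely many initial matrices, so (13) still holds with suitable constants. The proof is complete.

## 4 Conclusion

In this paper, the R-linear convergence theorem of [7] has been given an explicit rate that does not depend on the dimension, and has been extended to the largest range of $\gamma$ that guarantees positive weights. Convergence in function value has also been proved for every $\gamma\in[0,1]$ on convex $C^2$ functions with a bounded level set.

Although the members of the class behave alike in the experiments of [7], their worst cases differ. In the setting of Corollary 3.4, using either weak secant equation alone costs a factor of order $\sqrt\kappa$ more than using any fixed proper combination of the two. Under (19), the two endpoint members are also the only ones that can fail on convex functions with Lipschitz gradient and bounded level sets. Truncating the weights removes the factor $\sqrt\kappa$.

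Our lower bounds do not cover parameters outside (19), or runs that use one fixed initial matrix from the very first iteration. We also do not know whether the factor $m$ in (17) is necessary.
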